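# A Short Proof of the Polynomial Time Learnability of Mode Selective Linear Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tajima, Kotani and Terada that mode selective linear languages are PAC learnable in polynomial time with membership queries. The learner is given either (1) a set of representative samples, or (2) the size of a target grammar and the probability of its rarest rule. Our learner builds one grammar, by discarding unusable nonterminals from a fixed list. An induction on word length shows that this grammar agrees with the examples, and a union bound completes the proof. As in the original theorem, the hypothesis is itself a mode selective linear grammar.

## 1. Introduction

In this paper, we simplify the proof of the main result of Tajima, Kotani and Terada [9, Theorems 15 and 16]. It concerns *mode selective linear grammars* (MSLGs) and their languages (MSLLs), among which are the regular and the even linear languages without the empty word. The result is that a learner with random examples and membership queries can find, in polynomial time and with probability at least $1-\delta$, an MSLG of error at most $\varepsilon$. This holds in two settings.

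(1) The learner is given a set of representative samples, that is, words whose derivations together use every rule of a target grammar.

(2) The learner is given the number $n$ of rules of a target grammar, and the least probability $d$ with which a rule is used by a random example.

The proof in [9] adapts an exact learner for simple deterministic languages [10]. It partitions the candidate nonterminals, deletes rules under two conditions, and extracts a family of "base grammars". It then replaces the comparison of these grammars by rounds of random tests, and needs a progress argument to bound the number of rounds.

Another close result is that of Shirakawa and Yokomori [8] on context-deterministic grammars, whose defining property appears as equation (2) below. Their learner uses extended equivalence queries, which can be simulated by sampling [2]. That route also proceeds by repeated correction of a conjecture, and it does not guarantee that the hypothesis is an MSLG.

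We observe that no conjecture ever has to be corrected. The representative samples fix in advance a class of possible hypotheses whose size has polynomial logarithm. It is therefore enough to find one member that agrees with one random sample, and a single deletion loop does so. There are no partitions, base grammars, counterexamples or simulated equivalence queries.

Several ingredients are borrowed. Representative samples go back to Angluin [1]. Naming nonterminals by contexts and testing rules by membership queries is done in [8, 9] and throughout distributional learning [4, 5]. The normal form of Section 3 is the grammar form of a known one for deterministic two-head automata [6, 7]. The union bound is Occam's razor [3], and the reduction of setting (2) to setting (1) is that of [9]. Our contribution is the direct construction of a consistent MSLG in Section 4.

Sections 3 to 5 contain the whole proof and rely on no cited result. Section 6, which the main theorem does not need, treats the other learning results of [9].

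## 2. Preliminaries

Let $\Sigma$ be an alphabet of $s$ letters, and let $\lambda$ be the empty word. A *subword* of a word is a nonempty contiguous part of it. A *linear grammar* $G=(N,\Sigma,P,S)$ has rules of the forms
$$A\to aBb,\qquad A\to aB,\qquad A\to Bb,\qquad A\to a,$$
where $A,B\in N$ and $a,b\in\Sigma$. We write $L_G(A)\subseteq\Sigma^+$ for the set of words derived from $A$, and $L(G)=L_G(S)$. A word *uses* a rule if the rule occurs in a derivation of that word from $S$.

The target language is $L_t$. A *membership query* tells whether a chosen word is in $L_t$. A *random example* is a word drawn independently from a fixed unknown distribution $D$ on $\Sigma^*$, labelled positive or negative according to its membership in $L_t$. The *error* of a grammar $H$ is $D(L(H)\,\Delta\,L_t)$. For $0<\varepsilon,\delta\le1$, a learner outputs a *PAC hypothesis* if the error of its output is at most $\varepsilon$ with probability at least $1-\delta$. In time bounds, $\ell$ is the greatest length of a word given to or drawn by the learner.

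## 3. Mode Selective Linear Languages

### 3.1 Definitions and Properties

The conditions in [9, Section 3.1] can be stated together as follows.

**Definition 1** A linear grammar is an *MSLG* if, for each nonterminal $A$ and all letters $a,b$, it has at most one rule in the set
$$\{A\to aBb,\ \ A\to aB,\ \ A\to Bb \mid B\in N\}.$$
It is *one-sided* if it has no rule of the form $A\to aBb$. □

Let $A\to uBv$ be a rule of an MSLG $G$, and let $y\in\Sigma^+$. By Definition 1, no other rule can begin a derivation of $uyv$ from $A$. Hence
$$uyv\in L_G(A)\iff y\in L_G(B).\tag{1}$$
Applying (1) at each step of a derivation $S\Rightarrow^* xAz$, we obtain
$$L_G(A)=\{y\in\Sigma^+\mid xyz\in L(G)\}.\tag{2}$$

### 3.2 Representative Samples

**Definition 2** A finite set $Q\subseteq L(G)$ is a set of *representative samples* (RS) of $G$ if every rule of $G$ is used by a word of $Q$. It is a set of RS of $L_t$ if it is a set of RS of some MSLG generating $L_t$. □

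Definition 5 of [9] displays this condition only for rules $A\to aBc$. The construction that follows it, and Sections 4.2 and 5.2 of that paper, apply it to all rules, as we do.

**Lemma 3** A set of RS of $L_t$ is a set of RS of a one-sided MSLG generating $L_t$.

*Proof:* Take an MSLG for which the set is representative, and treat each nonterminal $A$ as follows. If $A$ has no rule of the form $A\to Bb$, replace each rule $A\to aBb$ by
$$A\to aA_a,\qquad A_a\to Bb,$$
where $A_a$ is a new nonterminal depending only on $A$ and $a$. The old rule excluded every rule $A\to aB'$, and its $B$ was determined by $(A,a,b)$. Thus Definition 1 still holds.

If $A$ has a rule of the form $A\to Bb$, then it has none of the form $A\to aB$, and we use the mirror construction. In both cases the language is unchanged, and a word that used a replaced rule uses both of its replacements. □

## 4. The Learning Algorithm

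### 4.1 The Algorithm

For a finite set $Q\subseteq L_t$, put $p_0=(\lambda,\lambda)$ and
$$C=\{p_0,\bot\}\cup\{(x,z)\mid xyz\in Q\text{ for some }y\in\Sigma^+\}.$$
These are the candidate nonterminals. Their number is $K=|C|\le |Q|\ell^2+2$. Each $p\in C$ has an intended language $L_p$, namely
$$L_{(x,z)}=\{y\in\Sigma^+\mid xyz\in L_t\},\qquad L_\bot=\emptyset.$$
Thus $L_{p_0}=L_t$, and membership in $L_p$ is decided by at most one query.

Let $W\subseteq\Sigma^+$. A rule $p\to uqv$, with $p,q\in C$ and $|uv|=1$, *fits* $W$ if
$$uyv\in L_p\iff y\in L_q\qquad\text{for all }y\in W.\tag{3}$$
A *mode* for $p$ over $N\subseteq C$ is a set of rules
$$\{p\to a\,q_a\mid a\in\Sigma\}\quad\text{or}\quad\{p\to q_a\,a\mid a\in\Sigma\},$$
with every $q_a\in N$. It fits $W$ if all its rules do.

**Definition 4** A *$W$-grammar* has start symbol $p_0$ and a nonterminal set $N$ with $p_0\in N\subseteq C$. The rules of each $p\in N$ are one mode over $N$ that fits $W$, together with $p\to a$ for each letter $a\in L_p$. □

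Every $W$-grammar is an MSLG. The algorithm in **Fig. 1** looks for a $W$-grammar.

```
Algorithm 1
INPUT : a finite set Q ⊆ L_t and a finite set X of words;
OUTPUT: an MSLG;
begin
  W := the set of subwords of words in X;
  N := C;
  while (some p ∈ N has no mode over N that fits W)
    delete p from N;
  if (p_0 ∈ N)
    choose such a mode for each p ∈ N, and output the W-grammar;
  else
    output a grammar with no rules;
end.
```

**Fig. 1** Construction of a consistent grammar.

### 4.2 Correctness and Time Complexity

There are $2sK^2$ rules to test by (3), and $|W|\le|X|\ell^2$. A fitting mode is found by trying both sides and choosing $q_a$ separately for each letter. There are at most $K$ deletions. Hence, on every input, Algorithm 1 runs in time polynomial in $s$, $|Q|$, $|X|$ and $\ell$.

**Lemma 5** If $Q$ is a set of RS of $L_t$, then a $\Sigma^+$-grammar exists.

*Proof:* Take $G$ from Lemma 3, and let $\mathcal F$ consist of $\emptyset$ and all the languages $L_G(A)$. Each member of $\mathcal F$ is $L_p$ for some $p\in C$. Indeed, $\emptyset=L_\bot$. If $L_G(A)\ne\emptyset$, then $A$ has a rule, so there is a derivation $S\Rightarrow^*xAz\Rightarrow^*xyz\in Q$. Then $L_G(A)=L_{(x,z)}$ by (2).

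Let $N_*=\{p\in C\mid L_p\in\mathcal F\}$, which contains $p_0$ and $\bot$. We give each $p\in N_*$ a mode over $N_*$ that fits $\Sigma^+$. If $L_p=\emptyset$, take $\{p\to a\bot\mid a\in\Sigma\}$. Otherwise $L_p=L_G(A)$ for some $A$, and by symmetry we may suppose that $A$ has no rule of the form $A\to Bb$. For each letter $a$ there are two cases.

- If $G$ has a rule $A\to aB$, choose $q_a\in N_*$ with $L_{q_a}=L_G(B)$. Then $p\to aq_a$ fits $\Sigma^+$ by (1).
- If not, $L_G(A)$ contains no word $ay$ with $y\in\Sigma^+$. Then $p\to a\bot$ fits $\Sigma^+$. □

**Lemma 6** Suppose that $W$ contains all subwords of its members, and let $H$ be a $W$-grammar. Then $L_H(p)\cap W=L_p\cap W$ for every nonterminal $p$ of $H$.

*Proof:* We use induction on the length of $w\in W$. For a letter, the claim holds by Definition 4. If $|w|\ge2$, the mode of $p$ contains a rule $p\to uqv$ with $w=uyv$ and $y\in W$. By (1), the induction hypothesis and (3), in this order,
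$$w\in L_H(p)\iff y\in L_H(q)\iff y\in L_q\iff w\in L_p.\qquad\square$$

**Lemma 7** If $Q$ is a set of RS of $L_t$, then Algorithm 1 outputs a $W$-grammar $H$ with $L(H)\cap X=L_t\cap X$.

*Proof:* As long as $N_*\subseteq N$, every member of $N_*$ has a mode over $N$ that fits $W$, by Lemma 5. So no member of $N_*$ is ever deleted, and $p_0$ remains. Now apply Lemma 6 to $p_0$. The empty word, if it is in $X$, belongs to neither language. □

## 5. Constructing a PAC Hypothesis

### 5.1 When Representative Samples Are Given

**Theorem 8** Given $\varepsilon$, $\delta$ and a set $Q$ of RS of $L_t$, a learner with random examples and membership queries can output an MSLG that is a PAC hypothesis. Its time is polynomial in $1/\varepsilon$, $\ln(1/\delta)$, $s$, $|Q|$ and $\ell$.

*Proof:* Draw
$$m=\left\lceil\frac{sK\ln(3K)+\ln(1/\delta)}{\varepsilon}\right\rceil$$
examples, let $X$ be the set of their words, and run Algorithm 1. The time bound follows from Section 4.2.

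By Lemma 7, the output agrees with all the examples. It belongs to the class of $\emptyset$-grammars, which depends on $Q$ and $L_t$ but not on the examples. In such a grammar, each $p\in C$ is either absent or has one of at most $2K^s$ modes, and the rules $p\to a$ are determined by $L_t$. So the class has at most $(1+2K^s)^K\le(3K)^{sK}$ members.

A fixed grammar of error greater than $\varepsilon$ agrees with all the examples with probability at most $e^{-\varepsilon m}$. Hence the output has error greater than $\varepsilon$ with probability at most $(3K)^{sK}e^{-\varepsilon m}\le\delta$. □

### 5.2 When Representative Samples Are Drawn at Random

Let $G_t$ be an MSLG for $L_t$ with $n$ rules. Suppose that each rule is used by a random word with probability at least $d>0$.

**Theorem 9** Given $\varepsilon$, $\delta$, $n$ and $d$, a learner with random examples and membership queries can output an MSLG that is a PAC hypothesis. Its time is polynomial in $1/\varepsilon$, $\ln(1/\delta)$, $s$, $n$, $1/d$ and $\ell$.

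*Proof:* Draw $m_0=\lceil d^{-1}\ln(2n/\delta)\rceil$ examples, and let $Q$ be the set of positive ones. The probability that some rule is used by no word of $Q$ is at most $ne^{-dm_0}\le\delta/2$.

Run the learner of Theorem 8 on fresh examples, with $Q$, $\varepsilon$ and $\delta/2$. It halts within the stated time for every $Q$. If $Q$ is a set of RS, it fails with probability at most $\delta/2$. The total probability of failure is thus at most $\delta$. □

This completes the proof of the main theorem in both settings.

## 6. Other Learning Settings

### 6.1 Exact Learning

The same lemmas give Theorem 14 of [9]. Here we keep the idea, from [9, 10], of comparing one grammar for each candidate rule. Suppose that a procedure decides the equivalence of two MSLGs and, when they differ, returns a word on which they differ. Let $\tau$ bound its time on grammars with at most $K$ nonterminals.

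**Theorem 10** From a set $Q$ of RS and membership queries, an MSLG for $L_t$ can be found in time polynomial in $s$, $|Q|$, $\ell$ and $\tau$.

*Proof:* Start with $X=\emptyset$, and compute $W$ and $N$ as in Algorithm 1. Call a rule *viable* if it belongs to a mode over $N$, for some $p\in N$, that fits $W$. For each viable rule $r$, choose a $W$-grammar $H_r$ with nonterminal set $N$ that contains $r$. Compare $L_{H_r}(p)$ with $L_{H_{r'}}(p)$ for all viable $r,r'$ and all $p\in N$.

If two of these differ on a word $w$, add $w$ to $X$ and repeat. By Lemma 6, $H_r$ and $H_{r'}$ cannot both be $W$-grammars for the enlarged $W$, so some rule has ceased to fit. This happens at most $2sK^2$ times, and each added word has length at most $\tau$.

Otherwise, let $M_p$ be the common value of the languages $L_{H_r}(p)$. For each viable rule $r=(p\to uqv)$, equation (1) in $H_r$ gives
$$uyv\in M_p\iff y\in M_q\qquad\text{for all }y\in\Sigma^+.$$
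Since $N_*\subseteq N$, the rules in the modes of Lemma 5 are viable. For these rules the languages $L_p$ satisfy the same equivalences. Also $M_p$ and $L_p$ contain the same letters. Induction on word length gives $M_p=L_p$ for all $p\in N_*$, so any $H_r$ generates $L_t$. □

### 6.2 Learning without Additional Information

Corollary 17 of [9] dispenses with $Q$, $n$ and $d$, but allows the learner to run forever with small probability. If the hypothesis may be any linear grammar, the learner can always halt. This is to be expected from [8], and we include it only because it now has a short proof.

**Corollary 11** Given only $\varepsilon$ and $\delta$, a learner with random examples and membership queries can output a linear grammar that is a PAC hypothesis. It always halts in time polynomial in $1/\varepsilon$, $\ln(1/\delta)$, $s$, $n$ and $\ell$.

*Proof:* Start with $Q=\emptyset$. In stage $j=1,2,\dots$, form $C$ from $Q$, draw $\lceil(2sK^2+j+\ln(1/\delta))/\varepsilon\rceil$ fresh examples, and let $W$ be the set of their subwords. Let $H$ have nonterminal set $C$, start symbol $p_0$, all rules that fit $W$, and the rules $p\to a$ with $a\in L_p$. If $H$ generates all positive examples of this stage, output it. Otherwise add to $Q$ one that it misses.

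Induction with (3) gives $L_H(p)\cap W\subseteq L_p$, so an output agrees with all examples of its stage. Given $Q$, there are at most $2^{2sK^2}$ possibilities for $H$. Thus stage $j$ outputs a grammar of error greater than $\varepsilon$ with probability at most $\delta e^{-j}$, and these bounds sum to less than $\delta$.

The construction in Lemma 3 gives a one-sided MSLG $G$ for $L_t$ with at most $2n$ rules. Suppose that $w\in L_t$ uses only rules of $G$ already used by words of $Q$. By (2), each nonterminal $A$ in its derivation can be replaced by some $p\in C$ with $L_p=L_G(A)$, taking $p_0$ for $S$. By (1), the result is a derivation in $H$. Hence each word added to $Q$ uses a new rule, and there are at most $2n+1$ stages. Each takes polynomial time, including the parsing of the examples. □

## 7. Conclusions

We have proved both PAC learning theorems of [9], with MSLGs as hypotheses, without passing through exact learning. The contexts of the representative samples support a correct grammar (Lemma 5), the deletion loop never removes its nonterminals (Lemma 7), and any grammar that survives agrees with the examples (Lemma 6). Counting the possible outputs then gives the PAC bound.
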